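\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Id}{Id}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{\textbf{A short convergence proof for nonlinear three-operator splitting algorithms with momentum}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qin, Gibali, Zhang and Tang equipped three splitting methods with a nonlinear kernel and a momentum term, and analyzed their weak and $R$-linear convergence in six theorems. We give a short common proof. All three methods satisfy the forward-reflected-backward recursion, provided that the semi-reflected method is written in terms of its reflected points $2x_k-x_{k-1}$. One energy inequality and one convergence lemma then suffice, and no auxiliary parameters have to be tuned. For two of the methods the step-size conditions become weaker. In particular, the classical semi-reflected-forward-backward method converges on the sharp range $\gamma<2/(4\mu+\beta)$. The two original theorems that allow variable step sizes are false in that generality, as we show by an example. We prove them for step sizes with square-summable increments, and for general step sizes after correcting one coefficient of the algorithm.
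\end{abstract}

\noindent{\bf Keywords:} Monotone inclusion; Three-operator splitting; Reflected forward-backward method; Warped resolvent; Momentum.

\noindent{\bf AMS Subject Classification}: 47H05, 65K15, 90C25

\section{Introduction}

Optimality systems of constrained and saddle-point problems often consist of a nonsmooth part, a Lipschitz coupling and a smooth gradient. Their common form is the following.

\medskip
\noindent{\bf Problem.} On a real Hilbert space $\HH$, we are given a maximally monotone $A:\HH\to2^{\HH}$, a monotone $\mu$-Lipschitz $B:\HH\to\HH$ and a $\beta^{-1}$-cocoercive $C:\HH\to\HH$. We seek a solution of
\begin{equation}\label{ABC}
0\in Ax+Bx+Cx,
\end{equation}
and we write $Z=\zer(A+B+C)$ for the set of solutions.
\medskip

The methods of Tseng \cite{Tseng} and of Brice\~no-Arias and Davis \cite{FBHF} solve \eqref{ABC} with two evaluations of $B$ per iteration. Three later methods need only one. With $J_{\gamma A}=(\Id+\gamma A)^{-1}$, the semi-forward-reflected-backward splitting (SFRBS) algorithm of Malitsky and Tam \cite{MT} is
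\begin{equation}\label{SFRBS}
x_{k+1}=J_{\gamma A}(x_k-2\gamma Bx_k+\gamma Bx_{k-1}-\gamma Cx_k),
\end{equation}
and it converges for $\gamma<2/(4\mu+\beta)$. Building on the projected reflected gradient method \cite{Mal}, Cevher and V\~u \cite{CV} studied the semi-reflected-forward-backward splitting (SRFBS) algorithm
\begin{equation}\label{SRFBS}
x_{k+1}=J_{\gamma A}(x_k-\gamma By_k-\gamma Cx_k),\qquad y_k=2x_k-x_{k-1}.
\end{equation}
For $C=0$ their analysis requires $\gamma\mu<\sqrt2-1$. Chang, Li and Yang \cite{CLY} report that $\gamma\mu<1/2$ is known to suffice when $A$ is a normal cone, and describe the case of a general subdifferential as unsettled. Shehu \cite{Shehu} showed that no constant larger than $1/2$ is possible. Finally, Yu, Zong and Tang \cite{Yu} extended the shadow Douglas--Rachford method of Csetnek, Malitsky and Tam \cite{CMT} to the outer reflected forward-backward splitting (ORFBS) algorithm
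\begin{equation}\label{ORFBS}
x_{k+1}=J_{\gamma A}(x_k-\gamma Bx_k-\gamma Cx_k)-\gamma(Bx_k-Bx_{k-1}).
\end{equation}

Morin, Banert and Giselsson \cite{Morin} showed that forward-backward splitting tolerates a nonlinear kernel in the resolvent if a momentum correction is added. Qin, Gibali, Zhang and Tang \cite{Q} carried this over to \eqref{SFRBS}--\eqref{ORFBS}. Their main result, \cite[Theorems 3.1--3.6]{Q}, states that each of the three algorithms converges weakly, and $R$-linearly when $A$ is strongly monotone. Its proof consists of three separate Lyapunov analyses and three further rate computations, with nine auxiliary parameters in all.

Our proof rests on the observation that the three algorithms obey the same recursion. To see this for \eqref{SRFBS}, let $C=0$ and write $x_{k+1}=x_k-\gamma a_{k+1}-\gamma By_k$ with $a_{k+1}\in Ax_{k+1}$. Twice this equation minus the preceding one is
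\[
y_{k+1}=y_k-\gamma(2a_{k+1}-a_k)-2\gamma By_k+\gamma By_{k-1}.
\]
This is \eqref{SFRBS} for $\{y_k\}$, except that $2a_{k+1}-a_k$ need not lie in $Ay_{k+1}$. However, after a translation that makes $0\in A0$, monotonicity gives
\[
\ip{2a_{k+1}-a_k}{y_{k+1}}\ge 2\ip{a_{k+1}}{x_{k+1}}-\ip{a_k}{x_k}.
\]
The right-hand side is nonnegative up to a telescoping term, and this is all that the proof for \eqref{SFRBS} needs. For $A=C=0$ the change of variables is familiar, see \cite{MT}. We have not seen it used for general $A$. The paper contributes the following.
\begin{itemize}
\item[(i)] For a constant step size and arbitrary varying kernels, we derive all six theorems of \cite{Q} from one inequality (Lemma \ref{energy}) and one convergence criterion (Lemma \ref{conv}). Linear convergence needs no further estimates.
\item[(ii)] Our conditions for the second and third algorithms are weaker than those of \cite{Q}. For \eqref{SRFBS} we obtain the sharp range $\gamma<2/(4\mu+\beta)$, which settles the question in \cite{CLY}.
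\item[(iii)] Only \cite[Theorems 3.1 and 3.2]{Q} allow the step size to vary, and in that generality they are false (Example \ref{counter}). Theorem \ref{variable} gives two corrected versions.
\end{itemize}

Section 2 collects standard tools and Section 3 contains the proof. Section 4 treats sharpness and variable step sizes, and Section 5 concludes.

\section{Preliminaries}

Let $\mathcal P(\HH)$ be the set of bounded, linear, self-adjoint and strongly monotone operators on $\HH$. For $S\in\mathcal P(\HH)$, the inner product $\ip xy_S=\ip{Sx}y$ induces an equivalent norm $\|\cdot\|_S$. Weak convergence is written $\rightharpoonup$. We say that $x_k\to z$ $R$-linearly if $\|x_k-z\|=O(\omega^k)$ for some $\omega\in(0,1)$. Young's inequality will mostly be used in the form
\begin{equation}\label{young}
\|a\|\le\ell\|b\|\quad\Longrightarrow\quad 2|\ip ah|\le\ell\|b\|^2+\ell\|h\|^2\qquad(\ell\ge0).
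\end{equation}

\begin{definition}
Let $S\in\mathcal P(\HH)$ and $T:\HH\to\HH$. With respect to (w.r.t.) $S$,
\begin{itemize}
\item[(i)] $T$ is $L$-Lipschitz if $\|Tx-Ty\|_{S^{-1}}\le L\|x-y\|_S$ for all $x,y$;
\item[(ii)] $T$ is $\beta^{-1}$-cocoercive if $\ip{Tx-Ty}{x-y}\ge\beta^{-1}\|Tx-Ty\|_{S^{-1}}^2$ for all $x,y$;
\item[(iii)] $A$ is $\rho$-monotone if $\ip{a-b}{x-y}\ge\rho\|x-y\|_S^2$ whenever $a\in Ax$ and $b\in Ay$.
\end{itemize}
Thus $\rho=0$ means monotone and $\rho>0$ means strongly monotone.
\end{definition}

In the next two lemmas, $A,B,C$ are as in \eqref{ABC} and $S=\Id$. The first is a four-point form of \cite[inequality (3)]{Morin}.

\begin{lemma}\label{mono}
Let $A$ be $\rho$-monotone, $v\in Ap+Cx$ and $v'\in Ap'+Cx'$. Then, with $e=(p-x)-(p'-x')$,
\[
\ip{v-v'}{p-p'}+\tfrac\beta4\|e\|^2\ge\rho\|p-p'\|^2.
\]
\end{lemma}
\begin{proof}
For $c=Cx-Cx'$ we have $\ip c{p-p'}\ge\beta^{-1}\|c\|^2+\ip ce\ge-\frac\beta4\|e\|^2$. Add $\ip{v-v'-c}{p-p'}\ge\rho\|p-p'\|^2$.
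\end{proof}

We use three facts from \cite[Chapters 20 and 25]{BC}. A continuous monotone map $\HH\to\HH$ is maximally monotone. Maximal monotonicity is preserved by inverses, by Cartesian products and by adding such a map. The graph of a maximally monotone operator is sequentially closed in $\HH^{\rm weak}\times\HH^{\rm strong}$. The following product-space argument is standard, cf.\ \cite{CMT}.

\begin{lemma}\label{closed}
If $p_n\rightharpoonup p$, $\Delta_n\in(A+B+C)p_n$ and $\Delta_n\to0$, then $p\in Z$ and $Bp_n\rightharpoonup Bp$.
\end{lemma}
\begin{proof}
The operator $T(x,b)=((A+C)x+b)\times(B^{-1}b-x)$ is maximally monotone, and $(\Delta_n,0)\in T(p_n,Bp_n)$. Hence every weak cluster point $b$ of the bounded sequence $\{Bp_n\}$ satisfies $(0,0)\in T(p,b)$. This says that $b=Bp$ and $p\in Z$.
\end{proof}

\begin{lemma}[Opial, {\cite[Lemma 2.47]{BC}}]\label{opial}
Let $D$ be a nonempty subset of a Hilbert space. If $\|\xi_k-\xi\|$ converges for each $\xi\in D$ and all weak sequential cluster points of $\{\xi_k\}$ lie in $D$, then $\{\xi_k\}$ has a weak limit in $D$.
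\end{lemma}

\section{Main algorithms and convergence analysis}

We work under the hypotheses of \cite{Q}.

\begin{assumption}\label{ass}
Let $S\in\mathcal P(\HH)$, $\rho,\mu\ge0$ and $\beta,\gamma>0$.
\begin{itemize}
\item[(i)] $A$ is maximally monotone, and $\rho$-monotone w.r.t.\ $S$.
\item[(ii)] $B$ is monotone, and $\mu$-Lipschitz w.r.t.\ $S$.
\item[(iii)] $C$ is $\beta^{-1}$-cocoercive w.r.t.\ $S$.
\item[(iv)] $Z\ne\emptyset$.
\item[(v)] For each $k\ge0$, we have $\gamma_k\ge\gamma$, $M_k:\HH\to\HH$, and $\gamma_kM_k-S$ is $L_k$-Lipschitz w.r.t.\ $S$ with $L_k\in[0,1)$.
\end{itemize}
\end{assumption}

Starting from any $x_{-1},x_0,u_0\in\HH$, each algorithm of \cite{Q} computes
\begin{equation}\label{step}
\begin{aligned}
p_k&=(M_k+A)^{-1}(M_kx_k-F_k-Cx_k+\gamma_k^{-1}u_k),\\
u_{k+1}&=(\gamma_kM_k-S)p_k-(\gamma_kM_k-S)x_k.
\end{aligned}
\end{equation}
The algorithms differ only in the forward term $F_k$ and in the rule for $x_{k+1}$.

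Give $\HH$ the inner product $\ip\cdot\cdot_S$ and multiply $A,B,C,M_k,F_k,u_k$ on the left by $S^{-1}$. This preserves $x_k$, $p_k$, $Z$, all constants and both notions of convergence. \emph{We therefore take $S=\Id$ in the analysis.} By (v), $M_k$ is continuous and strongly monotone. So $M_k+A$ is maximally and strongly monotone, and $p_k$ exists and is unique.

\subsection{Estimates shared by the three algorithms}

Fix $z\in Z$, let $\epsilon>0$ be the margin in the step-size condition at hand, and put
\begin{equation}\label{v}
r_k=p_k-x_k,\qquad v_k=u_k-u_{k+1}-r_k-\gamma_k(F_k-Bz).
\end{equation}
Since $\gamma_k(M_kp_k-M_kx_k)=r_k+u_{k+1}$, the step \eqref{step} gives
\begin{equation}\label{incl}
v_k\in\gamma_k(Ap_k+Cx_k+Bz),\qquad\|u_{k+1}\|\le L_k\|r_k\|.
\end{equation}
As $-Bz\in Az+Cz$, Lemma \ref{mono} with $p'=x'=z$ yields
\begin{equation}\label{q}
q_k:=2\ip{v_k}{p_k-z}+\Big(\frac{\gamma_k\beta}2+\epsilon\Big)\|r_k\|^2\ge\epsilon\|r_k\|^2+2\gamma\rho\|p_k-z\|^2.
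\end{equation}
For any sequences $\{w_k\}$ and $\{m_k\}$, we use the energy of \cite{MT,Morin},
\[
E_k=\|w_k-z\|^2+2\ip{m_k}{w_k-z}.
\]
With $h_k=w_{k+1}-w_k$, substituting $w_k=w_{k+1}-h_k$ gives
\begin{equation}\label{id}
E_k-E_{k+1}=2\ip{m_k-m_{k+1}-h_k}{w_{k+1}-z}+\|h_k\|^2-2\ip{m_k}{h_k}.
\end{equation}

\begin{lemma}\label{energy}
Suppose that $(w_k,\tilde u_k,\tilde v_k)$ satisfies the forward-reflected-backward recursion
\begin{equation}\label{frb}
w_{k+1}-w_k=\tilde u_k-\tilde u_{k+1}-\tilde v_k-\gamma(2Bw_k-Bw_{k-1}-Bz).
\end{equation}
Put $f_k=\gamma(Bw_k-Bw_{k-1})$ and $m_k=\tilde u_k-f_k$. Then
\begin{equation}\label{E}
E_k-E_{k+1}\ge2\ip{\tilde v_k}{w_{k+1}-z}+\|h_k\|^2-2\ip{m_k}{h_k}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{frb}, $m_k-m_{k+1}-h_k=\tilde v_k+\gamma(Bw_{k+1}-Bz)$. Insert this in \eqref{id} and use the monotonicity of $B$.
\end{proof}

\begin{lemma}\label{conv}
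Let Assumption \ref{ass} and \eqref{step} hold, let $\tau\ge0$ and $c>0$, and put $s_k=q_k+\|x_{k+1}-x_k\|^2$. Suppose that for every $z\in Z$ there are real numbers $P_k$ such that $V_k=E_k+\tau^2\|Bx_{k-1}-Bz\|^2+P_k$ satisfies, for all large $k$,
\begin{itemize}
\item[\rm(a)] $V_k\ge c\|w_k-z\|^2$ and $V_k-V_{k+1}\ge cs_k$;
\item[\rm(b)] $\|w_k-x_k\|^2+\|F_k-Bx_k\|^2+\|m_k\|^2+|P_k|=O(s_{k-1}+s_{k-2})$.
\end{itemize}
Then $\{x_k\}$ converges weakly to a point of $Z$, and $R$-linearly if $\rho>0$.
\end{lemma}
\begin{proof}
By (a), $\{V_k\}$ converges, $\{w_k\}$ is bounded and $s_k\to0$. Hence $r_k$, $u_k$, $x_{k+1}-x_k$ and the quantities in (b) tend to zero. It follows that
\[
\|p_k-z\|^2+\tau^2\|Bp_k-Bz\|^2=V_k+o(1)
\]
converges for each $z\in Z$. Moreover, by \eqref{v} and \eqref{incl},
\[
(A+B+C)p_k\ni\gamma_k^{-1}(u_k-u_{k+1}-r_k)+(Bp_k-F_k)+(Cp_k-Cx_k)\to0.
\]
By Lemma \ref{closed}, the weak cluster points of $(p_k,\tau Bp_k)$ lie in $D=\{(z,\tau Bz):z\in Z\}$. Lemma \ref{opial} in $\HH\times\HH$ shows that $\{p_k\}$, and thus $\{x_k\}$, has a weak limit in $Z$.

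Let $\rho>0$. Then \eqref{q} gives $\|x_k-z\|^2+\|x_{k+1}-z\|^2=O(s_k)$, so $V_k=O(s_{k-1}+s_{k-2})$ by (b). By (a), there is $K>0$ such that for large $k$
\[
V_k\le K(V_{k-2}-V_k),\qquad\text{that is,}\qquad V_k\le\frac K{K+1}V_{k-2}.
\]
Hence $\|x_k-z\|^2=O(s_k)=O(V_k)$ decays geometrically.
\end{proof}

In the rest of this section, Assumption \ref{ass} holds with $\gamma_k\equiv\gamma$, and $\lambda=\gamma\mu$. Thus $\|f_k\|\le\lambda\|h_{k-1}\|$ in Lemma \ref{energy}. Each step-size condition is required for some $\epsilon>0$ and all $k\ge1$, and the estimates are for $k\ge2$.

\subsection{Nonlinear SFRBS algorithm with momentum}

\begin{algorithm}\label{alg1}
Perform \eqref{step} with $F_k=2Bx_k-Bx_{k-1}$, and set $x_{k+1}=p_k$.
\end{algorithm}

Here \eqref{v} is the recursion \eqref{frb} for $(w_k,\tilde u_k,\tilde v_k)=(x_k,u_k,v_k)$, and $h_k=r_k$. Define
\[
V_k=E_k+(L_{k-1}+\lambda)\|r_{k-1}\|^2.
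\]

\begin{theorem}\label{thm1}
Suppose that
\begin{equation}\label{c1}
1-L_{k-1}-L_k-2\gamma\mu-\frac{\gamma\beta}2\ge\epsilon.
\end{equation}
Then the iterates $x_k$ of Algorithm \ref{alg1} converge weakly to a point of $Z$, and $R$-linearly if $\rho>0$.
\end{theorem}
\begin{proof}
We have $\|m_k\|\le(L_{k-1}+\lambda)\|r_{k-1}\|$. So \eqref{young} gives $V_k\ge\epsilon\|x_k-z\|^2$ and, together with \eqref{E},
\[
V_k-V_{k+1}\ge2\ip{v_k}{p_k-z}+(1-L_{k-1}-L_k-2\lambda)\|r_k\|^2\ge q_k.
\]
Since $s_k\le(1+1/\epsilon)q_k$, condition (a) of Lemma \ref{conv} holds with $\tau=0$. Every term in (b) is $O(\|r_{k-1}\|^2)$.
\end{proof}

\begin{remark}
Theorem \ref{thm1} is \cite[Theorems 3.1 and 3.2]{Q} for a constant step size. The descent estimate in this case is not new. Algorithm \ref{alg1} is the method of \cite{Morin} for $A+B$ and $C$ with kernel $M_k-B$, and the estimate is theirs.
\end{remark}

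\subsection{Nonlinear SRFBS algorithm with momentum}

\begin{algorithm}\label{alg2}
Perform \eqref{step} with $F_k=By_k$, where $y_k=2x_k-x_{k-1}$, and set $x_{k+1}=p_k$.
\end{algorithm}

Our step-size condition is
\begin{equation}\label{c2}
1-L_{k-1}-3L_k-2\gamma\mu-\frac{\gamma\beta}2\ge\epsilon.
\end{equation}
Put $\theta=1-2\lambda-\gamma\beta/2-\epsilon$, so that $L_{k-1}+3L_k\le\theta$. After halving $\epsilon$, we may assume that $\theta>0$.

For any sequence write $\hat a_k=2a_k-a_{k-1}$. Applying this operation to \eqref{v} gives
\[
y_{k+1}-y_k=\hat r_k=\hat u_k-\hat u_{k+1}-\hat v_k-\gamma(2By_k-By_{k-1}-Bz).
\]
This is \eqref{frb} for $(w_k,\tilde u_k,\tilde v_k)=(y_k,\hat u_k,\hat v_k)$. Let $\zeta_k=(v_k,\,x_{k+1}-z,\,r_k,\,u_k)$, and consider the quadratic form
\[
Q(v,a,r,u)=2\ip va+\Big(\frac{\gamma\beta}2+\epsilon\Big)\|r\|^2+\frac1\theta\|\theta r-u\|^2.
\]
Then $Q(\zeta_k)=q_k+\theta^{-1}\|\theta r_k-u_k\|^2\ge0$. Also $Q(\zeta_k-\zeta_{k-1})\ge0$, by \eqref{incl} and Lemma \ref{mono}. Therefore
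\begin{equation}\label{reflect}
Q(\hat\zeta_k)=2Q(\zeta_k)-Q(\zeta_{k-1})+2Q(\zeta_k-\zeta_{k-1})\ge2Q(\zeta_k)-Q(\zeta_{k-1}),
\end{equation}
where the equality holds for every quadratic form. Define
\[
W_k=E_k+\lambda\|\hat r_{k-1}\|^2+\frac1\theta\|\hat u_k\|^2,\qquad
V_k=W_k+Q(\zeta_{k-1})+\frac32L_{k-1}\|r_{k-1}\|^2.
\]
The next lemma accounts for the momentum. It is trivial for the classical method \eqref{SRFBS}.

\begin{lemma}\label{mom}
Under \eqref{c2},
\[
\frac1\theta\big(\|\hat u_{k+1}\|^2-\|\theta r_k-u_k\|^2\big)\le\frac32L_{k-1}\|r_{k-1}\|^2-\frac32L_k\|r_k\|^2.
\]
\end{lemma}
\begin{proof}
Let $t=L_k/\theta$, so that $L_{k-1}\le\theta(1-3t)$. The left-hand side equals
\[
\theta^{-1}\big(4\|u_{k+1}\|^2-\theta^2\|r_k\|^2+2\ip{u_k}{\theta r_k-2u_{k+1}}\big).
\]
By \eqref{incl} and Young's inequality, this is at most
\begin{align*}
&\theta(4t^2-1)\|r_k\|^2+2L_{k-1}(1+2t)\|r_{k-1}\|\|r_k\|\\
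&\qquad\le\tfrac32L_{k-1}\|r_{k-1}\|^2+\theta\big[4t^2-1+\tfrac23(1-3t)(1+2t)^2\big]\|r_k\|^2.
\end{align*}
The bracket equals $-\frac32t-\frac16(1-4t)^2(2+3t)$, which is at most $-\frac32t$.
\end{proof}

\begin{theorem}\label{thm2}
Under \eqref{c2}, the iterates $x_k$ of Algorithm \ref{alg2} converge weakly to a point of $Z$, and $R$-linearly if $\rho>0$.
\end{theorem}
\begin{proof}
Recall that $m_k=\hat u_k-f_k$ and $\|f_k\|\le\lambda\|\hat r_{k-1}\|$. Young's inequality gives
\[
V_k\ge W_k\ge(1-\lambda-\theta)\|y_k-z\|^2\ge\epsilon\|y_k-z\|^2.
\]
By \eqref{E}, with \eqref{young} applied to $2\ip{f_k}{\hat r_k}$,
\begin{align*}
W_k-W_{k+1}&\ge2\ip{\hat v_k}{y_{k+1}-z}+(1-2\lambda)\|\hat r_k\|^2-2\ip{\hat u_k}{\hat r_k}+\tfrac1\theta\|\hat u_k\|^2-\tfrac1\theta\|\hat u_{k+1}\|^2\\
&=Q(\hat\zeta_k)-\tfrac1\theta\|\hat u_{k+1}\|^2.
\end{align*}
Now \eqref{reflect} and Lemma \ref{mom} yield
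\[
V_k-V_{k+1}\ge Q(\zeta_k)-\tfrac1\theta\|\hat u_{k+1}\|^2+\tfrac32L_{k-1}\|r_{k-1}\|^2-\tfrac32L_k\|r_k\|^2\ge q_k.
\]
Again $s_k\le(1+1/\epsilon)q_k$, so condition (a) of Lemma \ref{conv} holds with $\tau=0$. Every term in (b) is $O(q_{k-1}+\|r_{k-1}\|^2+\|r_{k-2}\|^2)$.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorems 3.3 and 3.4]{Q} include, for some $\varepsilon_2>0$,
\[
1-L_{k-1}-3L_k-(1+\sqrt2)\gamma\mu-\Big(\frac12+\varepsilon_2+\frac1{\varepsilon_2}\Big)\gamma\beta\ge\epsilon.
\]
This implies \eqref{c2}, so Theorem \ref{thm2} contains both results. For $S=\Id$, $M_k=\gamma^{-1}\Id$ and $u_0=0$, it shows that \eqref{SRFBS} converges whenever $\gamma<2/(4\mu+\beta)$. If $C=0$, then $\beta>0$ is arbitrary and $\gamma\mu<1/2$ suffices.
\end{remark}

\subsection{Nonlinear ORFBS algorithm with momentum}

\begin{algorithm}\label{alg3}
Perform \eqref{step} with $F_k=Bx_k$, and set $x_{k+1}=p_k-\gamma S^{-1}(Bx_k-Bx_{k-1})$.
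\end{algorithm}

With $w_k=x_k$ we have $h_k=r_k-f_k$, so \eqref{v} is again \eqref{frb} for $(x_k,u_k,v_k)$. Put $b_k=\gamma(Bx_k-Bz)$ and $g_k=\lambda\|x_k-x_{k-1}\|^2$, and define
\[
V_k=E_k+\|b_{k-1}\|^2+L_{k-1}\|r_{k-1}\|^2+(2-L_{k-1})g_k.
\]
The use of $b_{k-1}$ in the Lyapunov function goes back to \cite{CMT} and also appears in \cite{Q}.

\begin{theorem}\label{thm3}
Suppose that $\gamma\mu<1$ and
\begin{equation}\label{c3}
1-L_{k-1}-L_k-\gamma\mu-\frac{2\gamma\mu}{1-\gamma\mu}-\frac{\gamma\beta}2\ge\epsilon.
\end{equation}
Then the iterates $x_k$ of Algorithm \ref{alg3} converge weakly to a point of $Z$, and $R$-linearly if $\rho>0$.
\end{theorem}
\begin{proof}
By \eqref{young}, $V_k\ge(1-L_{k-1}-\lambda)\|x_k-z\|^2\ge\epsilon\|x_k-z\|^2$. Since $v_k=u_k-u_{k+1}-r_k-b_k$ and $f_k=b_k-b_{k-1}$,
\begin{align*}
-2\ip{v_k}{f_k}&=2\ip{r_k+u_{k+1}-u_k}{f_k}+\|b_k\|^2-\|b_{k-1}\|^2+\|f_k\|^2,\\
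\|h_k\|^2-2\ip{m_k}{h_k}&=\|r_k\|^2-\|f_k\|^2-2\ip{u_k}{r_k-f_k}.
\end{align*}
As $x_{k+1}=p_k-f_k$, inequality \eqref{E} becomes
\[
E_k-E_{k+1}\ge2\ip{v_k}{p_k-z}+\|b_k\|^2-\|b_{k-1}\|^2+\|r_k\|^2-2\ip{u_k}{r_k}+2\ip{r_k+u_{k+1}}{f_k}.
\]
The last two terms are at least $-L_{k-1}(\|r_{k-1}\|^2+\|r_k\|^2)$ and $-(1+L_k)(\lambda\|r_k\|^2+g_k)$, respectively. By convexity of the square,
\begin{equation}\label{h}
\|h_k\|^2\le(\|r_k\|+\lambda\|h_{k-1}\|)^2\le\frac{\|r_k\|^2}{1-\lambda}+g_k.
\end{equation}
Thus $g_{k+1}\le\sigma\|r_k\|^2+\lambda g_k$, where $\sigma=\lambda/(1-\lambda)\ge\lambda$. Collecting terms and using \eqref{c3},
\begin{align*}
V_k-V_{k+1}&\ge2\ip{v_k}{p_k-z}+\big[1-L_{k-1}-L_k-(1+L_k)\lambda-(2-L_k)\sigma\big]\|r_k\|^2\\
&\quad+(1-L_{k-1}-L_k-2\lambda)g_k\\
&\ge q_k+\epsilon g_k.
\end{align*}
By \eqref{q} and \eqref{h}, $s_k=O(q_k+g_k)$, so condition (a) of Lemma \ref{conv} holds with $\tau=\gamma$. Every term in (b) is $O(\|r_{k-1}\|^2+\|x_k-x_{k-1}\|^2)$.
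\end{proof}

\begin{remark}
The hypotheses of \cite[Theorems 3.5 and 3.6]{Q} include, for some $\alpha,\varepsilon_5,\varepsilon_6>0$ with $(1+\varepsilon_6)\lambda^2<1$,
\[
1-L_{k-1}-L_k-\lambda L_k^2-\frac{\gamma\beta}2-\frac\gamma{\varepsilon_5}-\big(\alpha+\lambda(\varepsilon_5\mu+1)\big)N\ge\epsilon,
\qquad N=\frac{1+1/\varepsilon_6}{1-(1+\varepsilon_6)\lambda^2}.
\]
In particular $\lambda<1$. Young's inequality gives $1\le(1+\varepsilon_6)\lambda^2+(1+1/\varepsilon_6)(1-\lambda)^2$, that is, $N\ge(1-\lambda)^{-2}$. Hence
\[
\frac\gamma{\varepsilon_5}+\lambda(\varepsilon_5\mu+1)N\ge2\lambda\sqrt N+\lambda N\ge\frac{2\lambda}{1-\lambda}+\lambda,
\]
and \eqref{c3} follows. So Theorem \ref{thm3} contains both results, and their remaining hypotheses, among them a lower bound on $\gamma$, are unnecessary. Condition \eqref{c3} is not sharp: for the classical method \eqref{ORFBS} with $C=0$, it is known that $\gamma\mu<1/3$ suffices \cite{CMT}.
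\end{remark}

\section{Examples and variable step sizes}

In both examples $\HH=\mathbb C$, regarded as the Euclidean plane, and $S=\Id$, $M_k=\gamma_k^{-1}\Id$, $u_0=0$ and $L_k=0$.

\subsection{Sharpness of the step-size range}

The following example adds a cocoercive term to that of Shehu \cite{Shehu}.

\begin{example}
Let $\gamma\ge2/(4\mu+\beta)$, $Bx=i\mu x$, $Cx=\frac\beta2(1+i)x$ and
\[
\gamma Ax=\Big[2\gamma\mu+\frac{\gamma\beta}2-1+i\Big(1-\gamma\mu-\frac{\gamma\beta}2\Big)\Big]x.
\]
These operators are as required in \eqref{ABC}, and $0\in Z$. Substitution shows that the nonconvergent sequence $x_k=(-i)^k$ satisfies both \eqref{SFRBS} and \eqref{SRFBS}. So the range $\gamma<2/(4\mu+\beta)$ cannot be enlarged for either method.
\end{example}

\subsection{Variable step sizes}

In \cite[Theorems 3.1 and 3.2]{Q}, convergence of Algorithm \ref{alg1} is asserted for all $\gamma_k\ge\gamma$ such that
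\begin{equation}\label{cvar}
1-L_{k-1}-L_k-(\gamma_k+\gamma_{k+1})\mu-\frac{\gamma_k\beta}2\ge\epsilon.
\end{equation}
The last step in the proof of \cite[Lemma 3.1]{Q} matches a term with coefficient $\gamma_k$ to a term of the Lyapunov function with coefficient $\gamma_{k+1}$. This step is invalid when the two differ, and the assertion itself fails.

\begin{example}\label{counter}
Let $A=\rho\Id$, $Bx=ix$, $C=0$ and $\mu=\beta=1$. Take $\gamma_k=1/2$ for even $k$ and $\gamma_k=1/20$ for odd $k$. Then Assumption \ref{ass} holds, and so does \eqref{cvar} with $\epsilon=1/5$. Algorithm \ref{alg1} reads
\[
(1+\gamma_k\rho)x_{k+1}=(1-2i\gamma_k)x_k+i\gamma_kx_{k-1}.
\]
For $\rho=0$, the map $(x_{2n},x_{2n-1})\mapsto(x_{2n+2},x_{2n+1})$ has the matrix
\[
T=\begin{pmatrix}1-i/10&i/20\\1&0\end{pmatrix}\begin{pmatrix}1-i&i/2\\1&0\end{pmatrix},
\qquad\operatorname{tr}T=\frac{18-11i}{20},\qquad\det T=-\frac1{40}.
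\]
If both eigenvalues had modulus at most $1$, we would have $|\operatorname{tr}T|\le1+|\det T|=1.025$. But $|\operatorname{tr}T|>1.05$. So one eigenvalue has modulus greater than $1$, and the only bounded orbits lie on the eigenline of the other. The vector $(1,1)$ is not an eigenvector, since it gives $x_2\ne x_1$. Hence the iterates from $x_0=x_{-1}=1$ are unbounded. By continuity, the same holds for small $\rho>0$.
\end{example}

The assertion can be repaired by restricting how fast $\gamma_k$ varies, or by weighting the reflection as in \cite{MT}. The next theorem covers both repairs.

\begin{theorem}\label{variable}
Let Assumption \ref{ass} hold. Perform \eqref{step} with
\[
F_k=Bx_k+\frac{\delta_k}{\gamma_k}(Bx_k-Bx_{k-1}),\qquad x_{k+1}=p_k,
\]
where $\delta_k\ge0$ and $\sum_k(\delta_{k+1}-\gamma_k)^2<\infty$. Suppose that, for some $\epsilon>0$ and all $k\ge1$,
\[
1-L_{k-1}-L_k-(\delta_k+\delta_{k+1})\mu-\frac{\gamma_k\beta}2\ge\epsilon.
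\]
Then $\{x_k\}$ converges weakly to a point of $Z$, and $R$-linearly if $\rho>0$.
\end{theorem}
\begin{proof}
Take $w_k=x_k$, $m_k=u_k-\delta_k(Bx_k-Bx_{k-1})$ and $V_k=E_k+(L_{k-1}+\delta_k\mu)\|r_{k-1}\|^2$. By \eqref{young}, $V_k\ge\epsilon\|x_k-z\|^2$. Condition (b) of Lemma \ref{conv} holds because $\delta_k\mu\le1$ and $\gamma_k\ge\gamma$. By \eqref{v},
\[
m_k-m_{k+1}-r_k=v_k+\gamma_k(Bx_{k+1}-Bz)+(\delta_{k+1}-\gamma_k)(Bx_{k+1}-Bx_k).
\]
Insert this in \eqref{id}. The monotonicity of $B$, Young's inequality and \eqref{q} give
\[
V_k-V_{k+1}\ge q_k-2\mu|\delta_{k+1}-\gamma_k|\,\|r_k\|\,\|x_{k+1}-z\|\ge\tfrac12q_k-\kappa_kV_{k+1},
\]
where $\kappa_k=2\mu^2(\delta_{k+1}-\gamma_k)^2/\epsilon^2$ is summable. For large $k$, the products $\pi_k=\prod_{j\ge k}(1-\kappa_j)^{-1}$ are finite and decrease to $1$, and $\pi_kV_k-\pi_{k+1}V_{k+1}\ge q_k/2$. Thus $\pi_kV_k$ satisfies (a). Since $\pi_k\to1$, the proof of Lemma \ref{conv} applies unchanged to $\pi_kV_k$, with $\tau=0$.
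\end{proof}

\begin{remark}
Two choices of $\delta_k$ are of interest.
\begin{itemize}
\item[(i)] For $\delta_k=\gamma_k$ we get Algorithm \ref{alg1} and condition \eqref{cvar}. So \cite[Theorems 3.1 and 3.2]{Q} hold whenever $\sum_k(\gamma_{k+1}-\gamma_k)^2<\infty$. This includes every monotone sequence satisfying \eqref{cvar}.
\item[(ii)] For $\delta_k=\gamma_{k-1}$ we get the reflection used in \cite{MT,Morin}, and the summability hypothesis holds automatically.
\end{itemize}
\end{remark}

\section{Conclusions}

The three algorithms of \cite{Q} satisfy a single forward-reflected-backward recursion, and their weak and $R$-linear convergence follow from its energy inequality. For the semi-reflected method, the reduction consists in reflecting the whole iteration, and it yields the sharp step-size range of the classical scheme. The four theorems of \cite{Q} on the second and third algorithms hold under weaker hypotheses. The two on the first algorithm hold as stated for a constant step size, and need a correction such as Theorem \ref{variable} when the step size varies.

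\begin{thebibliography}{99}
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{FBHF} L. M. Brice\~no-Arias and D. Davis, Forward-backward-half forward algorithm for solving monotone inclusions, \emph{SIAM J. Optim.} 28 (2018), 2839--2871.
\bibitem{CV} V. Cevher and B. C. V\~u, A reflected forward-backward splitting method for monotone inclusions involving Lipschitzian operators, \emph{Set-Valued Var. Anal.} 29 (2021), 163--174.
\bibitem{CLY} X. Chang, J. Li and J. Yang, Averaged proximal reflected gradient method for monotone variational inequalities, arXiv:2609.06409, 2026.
\bibitem{CMT} E. R. Csetnek, Y. Malitsky and M. K. Tam, Shadow Douglas--Rachford splitting for monotone inclusions, \emph{Appl. Math. Optim.} 80 (2019), 665--678.
\bibitem{Mal} Y. Malitsky, Projected reflected gradient methods for monotone variational inequalities, \emph{SIAM J. Optim.} 25 (2015), 502--520.
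\bibitem{MT} Y. Malitsky and M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, \emph{SIAM J. Optim.} 30 (2020), 1451--1472.
\bibitem{Morin} M. Morin, S. Banert and P. Giselsson, Nonlinear forward-backward splitting with momentum correction, \emph{Set-Valued Var. Anal.} 31 (2023); arXiv:2112.00481.
\bibitem{Q} L. Qin, A. Gibali, C. Zhang and Y. Tang, Nonlinear three-operator splitting algorithms with momentum for monotone inclusions, arXiv:2511.14050, 2025.
\bibitem{Shehu} Y. Shehu, The sharp step-size constant for one-call reflection splittings on monotone inclusions, arXiv:2609.18373, 2026.
\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000), 431--446.
\bibitem{Yu} H. Yu, C. Zong and Y. Tang, An outer reflected forward-backward splitting algorithm for solving monotone inclusions, arXiv:2009.12493, 2020.
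\end{thebibliography}

\end{document}
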